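# Sharp limits of undersmoothed highly adaptive lasso weighting for linear treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertefaie, Duttweiler, Johnson and van der Laan estimate the value of a linear treatment rule by inverse probability weighting, with weights from an undersmoothed highly adaptive lasso. Their efficiency theorem assumes that the fitted basis approximates certain functions that involve the rule. We determine how far this assumption can be removed, for the zero-order logistic lasso with a fixed bandwidth, no censoring and no cross-fitting. Suppose that the nuisance functions have bounded sectional variation, that the rule uses $k\ge2$ variables, and that its margin exponent is $\kappa>0$. First, for the lasso with all knots and a sufficiently large but bounded $L_1$-norm, the worst-case remainder in the efficient expansion is $n^{-\gamma}$, up to logarithms and the tolerance of the estimating equation, where
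$$\gamma=\frac{2(k-1+\kappa)}{3(2k-2+\kappa)}.$$
Uniform efficiency therefore holds exactly when $\kappa>2(k-1)$. Below this threshold, root-$n$ consistency fails at a single fixed distribution. Second, when $\kappa\le k-1$ and the variation bound is large, no choice of the $L_1$-norm gives uniform efficiency, even if an oracle makes it. Third, for norms chosen from a fixed finite set, the exponent for $\kappa=1$ is attained with independent uniform covariates. For two variables it is $4/9$. The lower bounds also cover the usual implementation with knots at the observations.

## 1. Introduction

Dynamic marginal structural models describe how the mean outcome varies over a class of treatment rules (Orellana, Rotnitzky and Robins, 2010). Inverse probability weighting suits this problem because one fitted propensity score serves every rule. It can also be efficient, provided that the propensity score is undersmoothed (Hirano, Imbens and Ridder, 2003).

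The highly adaptive lasso (HAL) of Benkeser and van der Laan (2016) offers this benefit without differentiability assumptions. It estimates functions of bounded sectional variation at rate $n^{-1/3}$, up to logarithms, in any fixed dimension (Bibaut and van der Laan, 2019; Fang, Guntuboyina and Sen, 2021). Van der Laan, Benkeser and Cai (2023) and Ertefaie, Hejazi and van der Laan (2023) proved efficiency of undersmoothed HAL estimators when the selected basis functions approximate the gradient of the parameter well enough. Qiu, Luedtke and Carone (2021) proved efficiency of plug-in estimators when the gradient has finite variation.

Ertefaie, Duttweiler, Johnson and van der Laan (2023), henceforth EDJV, brought this approach to regimen-response curves for linear rules. Their Assumption 3(a) asks that certain functions involving the rule be approximated at rate $n^{-1/4}$. They argue that this is mild when the nuisance functions have finite variation. Related conditions appear in Pham, Baer and Ertefaie (2024) and, for stochastic rules, in Wolf, Mitra and Ertefaie (2026).

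However, the indicator of an oblique half-space has infinite sectional variation (Owen, 2005). Once a rule uses two variables, finite variation of the nuisance functions no longer gives finite variation of the gradient. To our knowledge, neither the rate of the estimator nor the effect of further undersmoothing was known in this case.

We study the zero-order logistic HAL with a fixed bandwidth, without censoring or cross-fitting. With $k$, $\kappa$ and $\gamma$ as in the abstract, our contributions are as follows.

- For a bounded $L_1$-norm that exceeds the true norm by at least one, HAL with all knots leaves a remainder of order $n^{-\gamma}$, up to logarithms and the equation tolerance. No approximation assumption is needed (Theorem 4.1). The exponent cannot be improved for any $k\ge2$ and $\kappa>0$ (Theorem 4.2).
- For $\kappa<2(k-1)$ there is one fixed distribution at which undersmoothed fits have polynomially diverging standardized error along a subsequence. For $\kappa\le k-1$ this covers norms up to $n^b$, for any given $b<1/4$ (Theorem 4.3).
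- For $\kappa\le k-1$, the worst-case error is at least of order $\sqrt{B/n}$ simultaneously for all norms, where $B$ is a large variation bound. The efficient standard error in the same example is $1/(2\sqrt n)$ (Theorem 4.4).
- For norms in a fixed finite set, the exponent $2k/(6k-3)$ is attained with independent uniform covariates (Theorem 4.5).

Treatment has no effect in any of our examples. The lower bounds concern the estimator and not the statistical problem: refitting HAL with the rule as an extra covariate restores efficiency (Remark 1).

## 2. Preliminaries

### 2.1 Notation and formulation

We observe $n$ independent copies of $(W,A,Y)\sim P_0$. Here $W=(S,V)\in[0,1]^p$, $A\in\{0,1\}$ and $Y\in[0,1]$. In EDJV, $Y$ is the indicator of survival past a fixed time. Write
$$G_0(w)=P_0(A=1\mid W=w),\qquad g_0=\operatorname{logit}G_0,\qquad Q_a(w)=E(Y\mid A=a,W=w).$$
A linear rule is $d(w)=1\{z(w)>0\}$, where $z(w)=\theta_0+\theta^\top s$ and $\theta$ has $k$ nonzero entries. Put $Q=dQ_1+(1-d)Q_0$.

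Let $K\ge0$ be a fixed kernel weight depending on $V$. The target is
$$\psi_0=P_0(KQ)/P_0K.$$
Under the usual causal assumptions, this is the smoothed regimen-response curve at the rule $d$. For a propensity score $G$, define the weight
$$\omega=\frac{dA}{G}+\frac{(1-d)(1-A)}{1-G},$$
and let $\omega_0$ be the weight at $G_0$. The efficient influence function is
$$D^*=K\{\omega_0(Y-Q)+Q-\psi_0\}/P_0K.$$

We write $P_n$ for the empirical measure and $\|f\|_n^2=P_nf^2$. The symbol $\tilde O_p$ means $O_p$ up to a power of $\log n$, and "whp" means with probability tending to one. Inequalities between vectors are coordinatewise. Constants $c,C>0$ do not depend on $n$.

### 2.2 Highly adaptive lasso

Let $\phi_u(w)=1\{w\ge u\}$. The càdlàg functions of finite sectional variation are the mixtures $f=\int\phi_u\,d\mu(u)$ with $\mu$ a finite signed measure. The norm $\|f\|_v$ is the total variation of $\mu$ (Gill, van der Laan and Wellner, 1995; Munch et al., 2024, Proposition 3). A product of orthant indicators is an orthant indicator, so
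$$\|f\|_\infty\le\|f\|_v,\qquad \|ff'\|_v\le\|f\|_v\|f'\|_v,\qquad \|e^f\|_v\le e^{\|f\|_v}.\tag{1}$$

A *dictionary* is a finite set $\mathcal U$ of knots determined by the covariates. We require it to contain every point obtained from an observed $W_i$ by setting a subset of its coordinates to zero. The smallest dictionary is the one in Section 2.2 of EDJV.

A dictionary is *saturated* if it contains every point whose $j$th coordinate, for each $j$, is zero or an observed value of the $j$th covariate. On the sample, this is equivalent to allowing all knots.

A *fit with bound $M$* is any maximizer $g=\sum_{u\in\mathcal U}\beta_u\phi_u$ of the logistic likelihood of $A$ subject to $\|\beta\|_1\le M$. From now on $G=\operatorname{expit}g$. Define
$$\lambda=\max_{u\in\mathcal U}|P_n\phi_u(A-G)|,\qquad \Lambda=n\lambda.$$
The optimality conditions are
$$P_n\phi_u(A-G)=\lambda\operatorname{sign}\beta_u\ \text{ if }\beta_u\ne0,\qquad \|\beta\|_1=M\ \text{ if }\lambda>0.\tag{2}$$
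All active scores thus have the same size. The undersmoothing condition on the treatment model in Lemma A.2 of EDJV is therefore $\lambda=o_p(n^{-1/2})$. For a saturated dictionary we also have
$$|P_nf(A-G)|\le\lambda\|f\|_v\quad\text{for all }f.\tag{3}$$

## 3. Linear rules with the highly adaptive lasso

### 3.1 The challenge

Efficiency requires $P_nf(A-G)=o_p(n^{-1/2})$ for a function $f$ that jumps across the boundary of the rule. If $k=1$, inequality (3) provides this. If $k\ge2$, the norm of $f$ is generally infinite and (3) gives nothing.

### 3.2 The intuition

The following heuristic explains the exponents. With $M$ bounded, the fit spends its budget on noise, and $\lambda$ is about $n^{-2/3}$. A staircase with steps of size $\epsilon$ approximates the rule and has norm $\epsilon^{1-k}$. It differs from the rule on a set of mass $\epsilon^\kappa$. The remainder is then at most about
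$$n^{-2/3}\epsilon^{1-k}+n^{-1/3}\epsilon^{\kappa/2},$$
whose minimum has order $n^{-\gamma}$.

To attain this bound, we let $G_0$ oscillate in a checkerboard pattern along the boundary. The oscillations cancel in every orthant, so the lasso ignores them. They add up over the half-space, so the weights are biased.

Reducing $\Lambda$ lowers this bias to at most about $\Lambda^2/n$. It also creates an overfitting bias of order $\Lambda^{-2}$. Both biases have order $n^{-1/2}$ at $\Lambda=n^{1/4}$, and we give them the same sign. A similar competition between approximation bias and own-observation bias is familiar for series estimators (Newey and Robins, 2018).

### 3.3 The estimator

Given a fit $G$, consider any estimator
$$\psi_n=\frac{P_n(Km_n)}{P_nK},\qquad\text{where } m_n=m_n(V)\text{ satisfies }\ |P_nK\omega(Y-m_n)|\le\eta_n.\tag{4}$$
The tolerance $\eta_n=o(n^{-1/2})$ is deterministic.

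The estimator of EDJV without cross-fitting has this form. There $m_n$ is the fitted curve at the rule, tuned to a tolerance of order $(n\log n)^{-1/2}$. The normalized estimator $P_n(K\omega Y)/P_n(K\omega)$ has this form with $\eta_n=0$.

Define the remainder
$$R_n=\psi_n-\psi_0-P_nD^*.$$
*Uniform efficiency* means that $R_n=o_p(n^{-1/2})$ along every sequence of laws in the model.

## 4. Theoretical results

**Assumption 1** (Complexity). The norms $\|g_0\|_v$, $\|Q_0\|_v$ and $\|Q_1\|_v$ are at most $B$.

This assumption implies positivity of the treatment mechanism.

**Assumption 2** (Margin). For all $t>0$, $P_0(0<|z(W)|<t)\le Lt^\kappa$.

EDJV impose this condition of Audibert and Tsybakov (2007) to study the optimal rule. It holds with $\kappa=1$ when $S$ has a bounded density. Throughout,
$$\gamma=\frac{2(k-1+\kappa)}{3(2k-2+\kappa)}.$$

**Theorem 4.1.** *Fix a rule with $k\ge1$, constants $\kappa,B,L>0$, and $\bar M\ge B+1$. Suppose that the dictionary is saturated, $\|K\|_v\le\bar M$ and $P_0K\ge1/\bar M$. Under Assumptions 1 and 2,*
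$$R_n=\tilde O_p(n^{-\gamma})+O_p(\eta_n).$$
*This holds uniformly over the laws. It holds simultaneously for all fits with $M\in[B+1,\bar M]$ and all $m_n$ in (4) with $\|m_n\|_v\le\bar M$.*

Since $\gamma>1/2$ exactly when $\kappa>2(k-1)$, a strong margin can replace the approximation assumption.

**Remark 1.** Append $d(W)$ to the covariates before fitting HAL. The rule becomes a threshold in one variable, and the norms in Assumption 1 do not change. Theorem 4.1 then gives $R_n=\tilde O_p(n^{-2/3})+O_p(\eta_n)$ with no margin condition. The price is one propensity score fit for each rule.

A single stratum suffices for the lower bounds. In Theorems 4.2–4.5 we take $k\ge2$, $W=S\in[0,1]^k$ and $K=1$, so that $\psi_n=m_n$ is a number. These theorems hold for every dictionary and every solution of (4). In each, $Y$ is a function of $S$, $\psi_0=1/2$ and $D^*=Y-1/2$. Theorems 4.2–4.4 use the rule
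$$z(s)=s_2+\dots+s_k-(k-1)s_1.\tag{5}$$

**Theorem 4.2.** *Let $\kappa>0$ and $\bar M\ge3$. There is a sequence of laws satisfying Assumptions 1 and 2, with $B=2$ and a fixed $L$, such that whp*
$$\inf_{1\le M\le\bar M}R_n\ge cn^{-\gamma}-\eta_n.$$

The exponent in Theorem 4.1 is therefore exact. In the setting of that theorem, with $k\ge2$, uniform efficiency holds for all values of the constants if and only if $\kappa>2(k-1)$.

The next result uses one fixed law and allows the norm to grow.

**Theorem 4.3.** *Let $\kappa>0$, $b>0$ and $\rho$ satisfy*
$$\max\{(1+b/2)\gamma,\ (1+2b)/3\}<\rho<1/2.\tag{6}$$
*There are a law $P_0$ satisfying Assumptions 1 and 2 and sample sizes $n_j\to\infty$ with the following property. Whp along $n=n_j$, every fit with $\lambda\le n^{-1/2}$ and $M\le n^b$ has*
$$\psi_n-\psi_0\ge n^{-\rho}.$$

If $\kappa<2(k-1)$, every $\rho\in(\gamma,1/2)$ satisfies (6) for small $b$. If $\kappa\le k-1$, then $\gamma\le4/9$ and every $b<1/4$ is allowed. By Lemma A.2 below, the fits of Theorem 4.1 are among those covered.

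The example has nuisance functions of finite variation and a constant regimen-response curve, and the fits meet the undersmoothing condition. So Assumption 3 of EDJV cannot be dropped from their Theorem 4.3, read without censoring.

**Theorem 4.4.** *There are $c,C>0$, depending only on $k$, with the following property. For every $B\ge2$ there is a sequence of laws satisfying Assumption 1, and Assumption 2 with $\kappa=k-1$ and $L=CB$, such that*
$$\liminf_{n\to\infty}\Pr\Big\{\inf_{M\ge0}\sqrt n\,(\psi_n-\psi_0)\ge c\sqrt B\Big\}\ge1-\frac C{\sqrt B}.$$

The same laws satisfy Assumption 2 for every smaller $\kappa$. The infimum is inside the probability, so the theorem applies to every selector of $M$, including one that knows $\psi_0$. For large $B$, intervals based on the efficient standard error have arbitrarily poor worst-case coverage. The theorem does not exclude root-$n$ consistency.

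The covariate laws in Theorems 4.2–4.4 are singular. The last result shows that the slow rate does not depend on this.

**Theorem 4.5.** *Let $S$ be uniform on $[0,1]^k$ and $Y=1\{S_1\ge1/2\}$. Let $\psi_n(t)$ be the estimator for the rule $d_t=1\{\sum_l(1-s_l)>t\}$. Fix a nonempty finite set $\mathcal M\subset[1,\infty)$ and a number $\rho$ with $2k/(6k-3)<\rho<1/2$. Put $j_*=(k+1)|\mathcal M|$. For each large $n$ there are a function $g_0$ with $\|g_0\|_v\le1$ and nonrandom $t_0,\dots,t_{j_*}\in[1/4,1/2]$ such that whp*
$$\max_{0\le j\le j_*}\ \min_{M\in\mathcal M}|\psi_n(t_j)-\psi_0|\ge cn^{-\rho}.$$

This matches Theorem 4.1 at $\kappa=1$. The exponent is $4/9$ for two variables and $2/5$ for three, and it decreases to $1/3$ as $k$ grows.

## 5. Concluding remarks

### 5.1 The intermediate range

For $k-1<\kappa\le2(k-1)$, bounded norms do not give uniform efficiency. We have not determined whether a polynomially growing norm does. Theorem 4.3 gives a lower bound on the growth that would be needed when $\kappa<2(k-1)$.

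### 5.2 Other versions of the estimator

We have not analysed cross-fitting, higher-order spline bases, censoring weights or shrinking bandwidths. The simulations of EDJV use a quadratic basis, so our lower bounds do not apply to them.

## Appendix A. Three lemmas

**Lemma A.1.** *Fix $W_1,\dots,W_n$ and $t\ge1$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. With probability at least $1-C/n$, all $f$ satisfy*
$$|P_n\xi f|\le C(\log n)^{p+1}\big(t^{-1/2}\|f\|_n+t^{1/2}\|f\|_v/n\big).$$
*The constant $C$ depends only on $p$.*

**Lemma A.2.** *Suppose that $\|g_0\|_v\le B$ and $M\le\bar M$, and that one of the following holds:*

1. *the dictionary is saturated and $M\ge B+1$;*
2. *$\|g_0\|_n=O_p(n^{-1/3})$ and $M\ge1$.*

*Then $\lambda+\|g-g_0\|_n^2=\tilde O_p(n^{-2/3})$, simultaneously for all such fits.*

**Lemma A.3.** *Let the covariates be uniform on $[0,1]^k$ and put $e_n=C(\log n)^{k+1}n^{-1/2}$. Whp, all $f$ satisfy*
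$$\|f\|_n\le2\|f\|_2+e_n\|f\|_v,\qquad \|f\|_2\le2\|f\|_n+e_n\|f\|_v.$$

We also use the maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorem 2.14.1). For any nonrandom function $F$ with $|F|\le1$,
$$E\sup_u|(P_n-P_0)F\phi_u|\le Cn^{-1/2},\tag{7}$$
where $C$ depends only on the dimension.

# Supplement: proofs

Unless stated otherwise, $\xi=A-G_0$.

## S1. Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** We use the projection argument of Dalalyan, Hebiri and Lederer (2017). Replace each coordinate by its rank, giving ties the same rank. Put $H=(1+\lceil\log_2n\rceil)^p$. On the sample, each $\phi_u$ is a sum of at most $H$ indicators of dyadic boxes of ranks.

Each observation lies in $H$ such boxes. Hence at most $nH$ boxes are nonempty, and at most $nH/t$ contain more than $t$ observations. Let $\Pi$ be the projection in $\mathbb R^n$ onto the span of the indicators of the latter boxes.

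Apply Hoeffding's inequality to an orthonormal basis of this span, and to $(I-\Pi)1_R$ for every other nonempty box $R$. With probability at least $1-C/n$,
$$|\Pi\xi|_2\le C\sqrt{nH\log n/t},\qquad \sup_u|\langle(I-\Pi)\xi,\phi_u\rangle|\le CH\sqrt{t\log n}.$$
Now write $\langle\xi,f\rangle=\langle\Pi\xi,f\rangle+\int\langle(I-\Pi)\xi,\phi_u\rangle\,d\mu(u)$ and divide by $n$. ∎

**Proof of Lemma A.2.** Put $g^*=g_0$ in the first case and $g^*=0$ in the second. Let $G^*=\operatorname{expit}g^*$. By (2), together with (3) in the first case, $P_n(A-G)(g-g^*)\ge\lambda$. The functions $g$ and $g^*$ are uniformly bounded, so
$$\lambda+c\|g-g^*\|_n^2\le P_n\xi(g-g^*)+\|G_0-G^*\|_n\|g-g^*\|_n.$$
By Lemma A.1 with $t=n^{2/3}$, the right side is at most $\tilde O_p(n^{-1/3})\|g-g^*\|_n+\tilde O_p(n^{-2/3})$. Solving the quadratic inequality proves the claim. ∎

**Proof of Lemma A.3.** Assume $\|f\|_v\le1$, so that $F=f^2$ has $\|F\|_v\le1$. Choose $D$ with $n^3\le2^D<2n^3$. Let $\bar F$ be the average of $F$ over dyadic cubes of side $2^{-D}$.

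Whp no two observations share a dyadic interval of that length in any coordinate. Averaging then changes each $\phi_u$ at no more than $k$ observations. Hence $|P_n(F-\bar F)|\le k/n$, while $P_0F=P_0\bar F$.

Expand $\bar F$ in tensor Haar functions $h$ with values in $\{0,\pm1\}$. They form $(D+1)^k$ families, each with disjoint supports of a common volume $v$. The coefficient of $h$ is $P_0(Fh)/v$. An orthant indicator has nonzero inner product with at most one member of a family, and that inner product is at most $v$ in absolute value. Within a family, therefore,
$$\sum_h|P_0Fh|\le\min(\|f\|_2^2,v).$$
By Bernstein's inequality, whp $|(P_n-P_0)h|\le C(\sqrt{v\log n/n}+\log n/n)$ for all $h$. Summing over the families gives
$$\big|\|f\|_n^2-\|f\|_2^2\big|\le C(\log n)^{k+1}\big(n^{-1/2}\|f\|_2+n^{-1}\big).$$
Both inequalities follow. ∎

## S2. Proof of Theorem 4.1: the upper bound

By (4),
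$$(P_nK)(\psi_n-\psi_0)=(P_0K)P_nD^*+T_1+T_2+O(\eta_n),$$
where
$$T_1=P_nK(\omega-\omega_0)(Y-Q),\qquad T_2=P_nK(\omega-1)(Q-m_n).$$
Since $(P_0K/P_nK-1)P_nD^*=O_p(1/n)$, it suffices to bound $T_1$ and $T_2$.

*The first term.* We have
$$\omega-\omega_0=dA(e^{-g}-e^{-g_0})+(1-d)(1-A)(e^g-e^{g_0}).$$
Given the covariates and treatments, $KdA(Y-Q)$ and $K(1-d)(1-A)(Y-Q)$ are bounded and centered. Lemmas A.1 and A.2, with (1), give $T_1=\tilde O_p(n^{-2/3})$.

*The second term.* We have $\omega-1=(A-G)\{d(1+e^{-g})-(1-d)(1+e^g)\}$. By (1), it follows that
$$T_2=P_n(A-G)(dF_1+F_2),\qquad \|F_1\|_v+\|F_2\|_v\le C.$$

Partition the range of $k-1$ of the variables in the rule into $O(\epsilon^{1-k})$ cubes of side at most $\epsilon$. Let $z_\epsilon$ be the infimum of $z$ as these variables range over their cube, and put $d_\epsilon=1\{z_\epsilon>0\}$.

The function $d_\epsilon$ is a sum of $O(\epsilon^{1-k})$ box indicators. It therefore agrees on the sample with a function of norm $O(\epsilon^{1-k})$. Also $0\le d-d_\epsilon\le1\{0<z<C\epsilon\}$, so $\|d-d_\epsilon\|_n=O_p(\epsilon^{\kappa/2})$. By (3) and the Cauchy–Schwarz inequality,
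$$|T_2|\le C\lambda\epsilon^{1-k}+C\|d-d_\epsilon\|_n\|G-G_0\|_n+C\sup_u|P_n\xi(d-d_\epsilon)\phi_u|.$$
Orthants have at most $(n+1)^p$ restrictions to the sample. Hoeffding's inequality thus bounds the last term by $\tilde O_p(\epsilon^{\kappa/2}n^{-1/2})$. By Lemma A.2,
$$T_2=\tilde O_p\big(n^{-2/3}\epsilon^{1-k}+n^{-1/3}\epsilon^{\kappa/2}\big).$$
Taking $\epsilon^{2k-2+\kappa}=n^{-2/3}$ makes both terms equal to $n^{-\gamma}$. ∎

## S3. The construction for Theorems 4.2–4.4

### S3.1 The law

Use the rule (5). The covariate law has three parts.

*Fixed atoms.* These form a finite set $X$, with positive masses that do not depend on $n$. The least element is $o=(0,1/3,\dots,1/3)$, with mass $1/2$. Every other element has $s_1\ge1/3$. There is a greatest element $y$, possibly equal to $o$. We require $G_0(o)=G_0(y)=1/2$ and $G_0\in[1/4,3/4]$ on $X$.

*A boundary layer.* Fix $x_0$ and $\delta>0$ with $y\le(x_0,\dots,x_0)$ and $x_0+\delta\le1$. For an even integer $q$, put $J=q^{k-1}$ and $\epsilon=\delta/q$. For each $i=(i_2,\dots,i_k)\in\{1,\dots,q\}^{k-1}$, place an atom at
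$$s_l=x_0+\epsilon i_l\quad(2\le l\le k),\qquad s_1=x_0+\frac{\epsilon}{k-1}\Big(\sum_{l=2}^k2\lceil i_l/2\rceil-\frac12\Big).$$
Give it mass $\ell/n$, sign $\sigma=-(-1)^{i_2+\dots+i_k}$ and propensity score $G_0=1/2+a\sigma$. Write $N=J\ell$. The parameters depend on $n$ and satisfy
$$J\ge n^c,\quad \ell\ge J\log^2n,\quad N=o(n),\quad a\to0,\quad a\sqrt\ell\ge C_0:=11\cdot2^k.\tag{S1}$$

*A segment.* The remaining mass, which we require to be at least $1/3$, is uniform on $\{(0,t,\dots,t):1/8\le t\le1/4\}$. There $G_0=1/2$ and $d=1$.

Set $Y=\phi_o(S)1\{S_1<1/3\}$. This function has norm 2 and equals $1\{S=o\}$ on the support. Thus $\psi_0=1/2$ and $R_n=\psi_n-P_nY$.

The layer has four properties.

**(L1)** We have $z=\epsilon(1/2-\#\{l:i_l\text{ odd}\})$. Hence $|z|\ge\epsilon/2$, and $d=1$ exactly when all indices are even. Over the atoms, $\sigma$ averages to $0$ and $\sigma d$ averages to $-2^{1-k}$.

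**(L2)** For every $u$, $|\sum_{\text{atoms}}\sigma\phi_u|\le1$. To see this, group the indices into cells $\prod_l\{2j_l-1,2j_l\}$. The coordinate $s_1$ is constant on a cell, so the sum over the cell factorizes. It is zero unless $u_l$ separates the two values of $s_l$ for every $l\ge2$. This happens for at most one cell, whose sum is then $0$ or $\pm1$.

**(L3)** The coordinate $s_1$ is nondecreasing in $i$, so the atoms are ordered exactly as their indices are. If all atoms are observed, the indicator of any one of them is, on the sample, a signed sum of at most $2^{k-1}$ dictionary elements.

**(L4)** Extend $g_0$ from each atom to a small box that contains no other support point. For $a\le1/4$ we have $\operatorname{logit}(1/2+a)\le5a$. The layer therefore contributes at most $2^{k+3}Ja$ to $\|g_0\|_v$.

When $X=\{o\}$, property (L1) gives Assumption 2 with
$$L=8^\kappa+(N/n)(2/\epsilon)^\kappa.\tag{S2}$$

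Let $I$ index the observations in the layer. Label the observations on the segment $S_1<\dots<S_{n'}$, and write $G_i=G(S_i)$. Define
$$\Sigma=\sum_{i\in I}(\omega_i-1),\qquad \Omega=\Lambda\sum_{i=2}^{n'}\Big|\frac1{G_i}-\frac1{G_{i-1}}\Big|\ \ge0.$$
Whp $n'\ge n/4$, $|I|=N(1+o(1))$, and every layer atom is observed at least $\ell/2$ times. We work on this event.

### S3.2 The segment and the fixed atoms

**Lemma S1.** *There are an absolute constant $c_1>0$, and a constant $C_X$ depending only on the fixed atoms, such that whp every fit satisfies the following.*

*(a) Suppose $\Lambda\le\sqrt n\log n$. Then $|G(y)-1/2|\le C_X\log n/\sqrt n$. If also $\Omega-\Sigma\ge C_X\Lambda$, then*
$$R_n\ge\frac{\Omega-\Sigma-C_X\Lambda}{3n}-6\lambda-\eta_n.$$

*(b) Suppose $\Lambda\le n^{2/5}$. Then $M\ge c_1n(1+\Lambda)^{-3}$ and $\Omega\ge c_1n(1+\Lambda)^{-2}$.*

**Proof.** (a) Let $r(x)$ be the sum of $A_i-G_i$ over the observations at $x$, and let $r(I)$ be the sum over $I$. On the sample, the layer is a threshold set in $s_1$, so $|r(I)|\le\Lambda$. The knot at $x\in X$ gives
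$$\Big|\sum_{x'\in X,\ x'\ge x}r(x')+r(I)\Big|\le\Lambda.$$
Inverting this fixed triangular system gives $|r(x)|\le C_X\Lambda$. Each fixed atom has order $n$ observations. Hence whp $|G(x)-G_0(x)|\le C_X\log n/\sqrt n$, and the fixed atoms contribute at most $C_X\Lambda$ to $\sum_i(\omega_i-1)$.

The indicator of $o$ is a difference of two dictionary elements on the sample, and $G(o)\ge1/3$. Therefore
$$P_n\omega Y\ge P_nY-6\lambda.\tag{S3}$$

On the segment, (2) reduces to the taut string conditions (Mammen and van de Geer, 1997; Dümbgen and Kovac, 2009), which we derive directly. Put $S_{n'+1}=o$, $U_i=nP_n\phi_{S_i}(A-G)$, $h_i=1/G(S_i)$ and $h_0=2$.

Any knot that contributes to $g(S_i)-g(S_{i-1})$ agrees with $\phi_{S_i}$ on the sample. The same holds for $i=1$, with $g(S_0)$ read as zero. If this increment is nonzero, some such knot has a coefficient of the same sign. By (2), $U_i(h_i-h_{i-1})=-\Lambda|h_i-h_{i-1}|$. Summation by parts gives
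$$\begin{aligned}\sum_{i=1}^{n'}(\omega_i-1)&=\sum_{i=1}^{n'}(U_i-U_{i+1})h_i\\&=2U_1-\Lambda\sum_{i=1}^{n'+1}|h_i-h_{i-1}|-U_{n'+1}h_{n'+1}\ \le\ 5\Lambda-\Omega.\end{aligned}$$
After enlarging $C_X$, we obtain $0<P_n\omega\le1-\Delta$, where $\Delta=(\Omega-\Sigma-C_X\Lambda)/n\ge0$. By (4) and (S3),
$$\psi_nP_n\omega\ge P_nY-6\lambda-\eta_n\ge1/3.$$
Using $1/(1-\Delta)\ge1+\Delta$ proves (a).

(b) For each $t=4^j\le n^{9/10}$ with $j\ge0$, divide the segment observations into disjoint pairs of adjacent blocks of size $t$. Call a pair *contrasting* if the sum of $A_i-1/2$ is at most $-\sqrt t/2$ on its first block and at least $\sqrt t/2$ on its second.

This event has positive probability for each $t$. By the central limit theorem, the probability is bounded below uniformly in $t$. By Hoeffding's inequality, whp there are at least $cn/t$ contrasting pairs for every such $t$.

Take the smallest $t$ with $\sqrt t\ge8\Lambda$, so that $t\le256(1+\Lambda)^2$. The sum of $A_i-G_i$ over a block is at most $2\Lambda$ in absolute value. In a contrasting pair, the block averages of $G$ therefore differ by at least
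$$(\sqrt t-4\Lambda)/t\ge1/(2\sqrt t).$$
Hence $\sum_{i=2}^{n'}|G_i-G_{i-1}|\ge cn(1+\Lambda)^{-3}$. This sum is at most $M/4$, which proves the first bound. It also proves the second when $\Lambda\ge1/8$, because $|h_i-h_{i-1}|\ge|G_i-G_{i-1}|$.

If $\Lambda<1/8$, then $t=1$. A contrasting pair has $0<G_i\le2\Lambda$ and $G_{i+1}\ge3/4$. It contributes at least $1/2-1/6$ to $\Omega$, so $\Omega\ge cn$. ∎

### S3.3 The layer

**Lemma S2.** *Under (S1), whp every fit satisfies the following.*

*(a) If $2\ell a\le\Lambda\le\sqrt n\log n$, then $\Sigma\le-2^{1-k}Na$.*

*(b) If $\Lambda\le2\ell a$, then $|\Sigma|\le2^{k+2}Na$.*

**Proof.** All sums and Euclidean norms $|\cdot|_2$ are over $I$.

(a) By (L2), $\sum\sigma\phi_u$ has mean at most $\ell$ in absolute value. Its variance is at most $N$. Orthants have at most $(J+1)^k$ restrictions to the layer. Since $\ell^2/N\ge\log^2n$, Bernstein's inequality gives whp
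$$\sup_u\Big|\sum\sigma\phi_u\Big|\le2\ell.\tag{S4}$$

Put $\tilde g=\sum_{u\not\le y}\beta_u\phi_u$, $\tilde M=\sum_{u\not\le y}|\beta_u|$ and $\pi=G(y)$. Every observation outside the layer is at most $y$, so $\tilde g$ vanishes there. On the layer, $g=g(y)+\tilde g$. By (2) and (S4),
$$\sum(A-G)\tilde g=\Lambda\tilde M\ge2\ell a\tilde M\ge a\sum\sigma\tilde g.$$
Substituting $A-G=\xi+a\sigma+(1/2-\pi)-(G-\pi)$ cancels the signal $a\sigma$ and leaves
$$\sum(G-\pi)\tilde g\le\sum\xi\tilde g+(1/2-\pi)\sum\tilde g.$$

Let $\Pi$ be the projection that averages within atoms. Given the covariates, $|\Pi\xi|_2^2$ is a sum of $J$ independent terms, with means at most $1/4$ and bounded variances. So whp it is at most $J/2$. Lemma S1(a) and (S1) give $|I|^{1/2}|\pi-1/2|=o(\sqrt J)$. Since $\tilde g$ is constant on atoms,
$$\sum(G-\pi)\tilde g\le\sqrt J\,|\tilde g|_2.\tag{S5}$$

Let $\bar g=\tilde g/\max(1,\max_I|\tilde g|)$. The function $\operatorname{expit}$ is increasing, with derivative at least $1/10$ on $[-2,2]$. Hence $(G-\pi)\bar g\ge\bar g^2/10$, and (S5) yields $|\bar g|_2\le10\sqrt J$.

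Each atom is observed at least $\ell/2$ times, so $\max_I|\bar g|\le10\sqrt{2J/\ell}\to0$. It follows that $\bar g=\tilde g$, that $\max_I|g|\le1$, and that
$$\sum|g|\le10\sqrt{|I|J}+|I|\,|g(y)|\le11N/\sqrt\ell.$$
For $|g|\le1$ we have $|\omega-2\cdot1\{A=d\}|\le2|g|$. Therefore
$$\Sigma\le\sum(2\cdot1\{A=d\}-1)+22N/\sqrt\ell.$$

Each summand has conditional mean $2a\sigma(2d-1)$. By (L1), the sum has mean $-2^{3-k}Na$, and its variance is at most $N$. Since $Na^2\to\infty$, whp the sum is at most $-2^{2-k}Na$. Finally, $22/\sqrt\ell\le2^{1-k}a$ by (S1).

(b) By (L3), the residual sum at each atom is at most $2^{k-1}\Lambda\le2^k\ell a$ in absolute value. The fitted probability is thus within $2^{k+1}a$ of the observed treatment frequency. Whp it lies in $[1/4,3/4]$ at every atom. Each atom then contributes at most $2^{k+2}\ell a$ to $|\Sigma|$. ∎

## S4. Proofs of Theorems 4.2–4.4

Put $\alpha=2^{-k-3}$. Each choice of $J$ below is rounded so that $J=q^{k-1}$ with $q$ even.

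### S4.1 Proof of Theorem 4.2

Take $X=\{o\}$ and $x_0=\delta=1/2$. By Lemma S1(b), there is $c_0>0$, depending only on $\bar M$, such that whp $M\le\bar M$ implies $\Lambda\ge c_0n^{1/3}$. Choose
$$J\asymp n^{2/3-\gamma},\qquad a=\alpha/J,\qquad \ell=c_0n^{1/3}/(2a).$$
Then $J^{2+\kappa/(k-1)}\asymp n^{2/3}$, so $N/n\asymp J^2n^{-2/3}\asymp\epsilon^\kappa$. Also $\ell a^2\asymp n^{\gamma-1/3}\to\infty$. Hence (S1) holds, and (L4) and (S2) give Assumptions 1 and 2.

We have $P_0g_0^2\asymp Na^2/n\asymp n^{-2/3}$. Lemma A.2 thus gives $\lambda=\tilde O_p(n^{-2/3})$, which is $o_p(n^{-\gamma})$ because $\gamma<2/3$. Since $Na/n\asymp n^{-\gamma}$, Lemmas S2(a) and S1(a) complete the proof. ∎

### S4.2 Proof of Theorem 4.3

Choose $\rho'<\rho$ that also satisfies (6).

*One layer.* Fix $X$, $x_0$, $\delta$ and an integer $j\ge1$. By Lemma S1(b), whp $M\le n^b$ implies $\Lambda\ge\Lambda_0:=c_0n^{(1-b)/3}$ for an absolute constant $c_0>0$. Choose
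$$J\asymp n^{(2+b)/3-\rho'},\qquad a=2^{-j}\alpha/J,\qquad \ell=\Lambda_0/(2a).$$
Then $Na/n\asymp n^{-\rho'}$. Condition (6) for $\rho'$ gives
$$\ell a^2\asymp n^{\rho'-(1+2b)/3}\to\infty,\qquad \frac{N}{n\epsilon^\kappa}\asymp J^{2+\kappa/(k-1)}n^{-(2+b)/3}\to0.$$
So (S1) holds. By Lemmas S2(a) and S1(a), whp every fit with $\lambda\le n^{-1/2}$ and $M\le n^b$ has
$$\psi_n-\tfrac12\ge cn^{-\rho'}-Cn^{-1/2}-|P_nY-\tfrac12|\ge n^{-\rho}.\tag{S6}$$

*Infinitely many layers.* Put $x_j=1-2^{-j}$, $\delta_j=2^{-j-2}$ and $y_j=(x_j-\delta_j,x_j,\dots,x_j)$. Start with the atom $o$, the segment, and $n_0=1$. All added mass is taken from the segment.

At stage $j$, add the atom $y_j$, with $G_0=1/2$ and mass $\pi_j=2^{-j}\delta_j^\kappa/(12n_{j-1})$. It dominates all earlier atoms. Let $X$ consist of all atoms placed so far. Now add a layer as above, with $(x_0,\delta)=(x_j,\delta_j)$, at a sample size $n_j>n_{j-1}$. Write $\epsilon_j$ for its spacing. Choose $n_j$ so large that

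- the event (S6) has probability at least $1-2^{-j}$;
- the mass of the layer is at most $\min(\pi_j,2^{-j}\epsilon_j^\kappa)$.

Let $P_0$ be the limiting law. The total added mass is at most $1/6$. By (L4), $\|g_0\|_v\le\sum_j2^{-j}=1$. We have $z(y_j)\ge\delta_j$, and $|z|\ge\epsilon_j/2$ on layer $j$. Hence Assumption 2 holds with $L=8^\kappa+1+2^\kappa$.

The law at stage $j$ is within total variation distance $2^{-j}/n_j$ of $P_0$. Thus (S6) holds at $n=n_j$ with $P_0$-probability at least $1-2^{1-j}$. ∎

### S4.3 Proof of Theorem 4.4

Take $X=\{o\}$, $x_0=\delta=1/2$ and $\mu=\alpha B$. For a small constant $c_3$, put
$$\ell=c_3\sqrt{n/\mu},\qquad a=C_0/\sqrt\ell.$$
Let $J$ be the largest permitted value with $Ja\le\mu$. Then $Ja\to\mu$ and $J\asymp n^{1/4}$, so (S1) holds.

Property (L4) gives Assumption 1. For $\kappa=k-1$, formula (S2) gives
$$L=8^{k-1}+4^{k-1}J^2\ell/n\le8^{k-1}+4^{k-1}c_3^2\mu/C_0^2\le CB.$$

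Let $\Lambda^*=\sup_u|nP_n\phi_u(A-1/2)|$. Every fit has $\Lambda\le\Lambda^*$. This is immediate if $\beta=0$. Otherwise (2) and $(G-1/2)g\ge0$ give
$$\Lambda\|\beta\|_1=nP_n(A-G)g\le nP_n(A-\tfrac12)g\le\Lambda^*\|\beta\|_1.$$
By (7) and (L2), $E\Lambda^*\le C\sqrt n+\ell a$, and $\ell a=o(\sqrt n)$. In particular, whp every fit has $\Lambda\le\sqrt n\log n$. There are two cases.

- If $\Lambda\ge2\ell a$, Lemma S2(a) gives $\Omega-\Sigma\ge2^{-k}\mu\ell$.
- If $\Lambda\le2\ell a=2C_0\sqrt\ell$, Lemma S1(b) gives $\Omega\ge c_2n/\ell=(c_2/c_3^2)\mu\ell$, where $c_2$ depends only on $k$. Lemma S2(b) gives $\Sigma\le2^{k+2}\mu\ell$. Choosing $c_3^2=2^{-k-3}c_2$, we again obtain $\Omega-\Sigma\ge2^{-k}\mu\ell$.

So whp all fits satisfy $\Omega-\Sigma\ge c_4\sqrt{Bn}$, where $c_4$ depends only on $k$. By Markov's inequality, for large $n$,
$$(C_X+6)\Lambda^*+n|P_nY-\tfrac12|\le c_4\sqrt{Bn}/6$$
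with probability at least $1-C/\sqrt B$. On these events, Lemma S1(a) gives $\sqrt n(\psi_n-\psi_0)\ge c_4\sqrt B/6-o(1)$ for every fit. ∎

## S5. Proof of Theorem 4.5: uniform covariates

We choose a strip in which the fit to pure noise has little variation. We then show that a small signal in that strip does not attract more.

### S5.1 Choice of the strip

Let $U_i$ be independent uniform variables on $[0,1]$, independent of the covariates. Put $A_i'=1\{U_i\le1/2\}$. For $M\in\mathcal M$, let $g'=\sum\beta'_u\phi_u$ be the fit to $A'$ whose coefficients have the least Euclidean norm, and let $G'=\operatorname{expit}g'$.

For $F\subset\{1,\dots,k\}$, write $x_F(u)=\sum_{l\in F}(1-u_l)$, and write $x$ for the full sum. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one near zero and supported in $(-1/2,1/2)$. With $H=\lceil\log n\rceil$, define
$$\chi_\tau(u)=\sum_{F\ne\emptyset}\chi\big(H\{x_F(u)-\tau\}\big),\qquad \tau\in H^{-1}\mathbb Z\cap[1/4,1/3].$$
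There are order $H$ values of $\tau$, and $\sum_\tau\chi_\tau\le2^k$. Hence some nonrandom $\tau=\tau_n$ satisfies
$$E\sum_{M\in\mathcal M}\sum_u\chi_\tau(u)|\beta_u'|\le C/H\to0.\tag{S7}$$

Put $\epsilon=n^{-\rho/k}$ and $t_j=\tau+j\epsilon$. Fix a smooth, compactly supported $\zeta$ with $\int|\zeta^{(k)}|\le1$ and $\zeta(t)=c_\zeta t^k$ on $[0,j_*]$, where $c_\zeta>0$. Set
$$g_0(s)=\epsilon^{k-1}\zeta\big(\{x(s)-\tau\}/\epsilon\big),\qquad A_i=1\{U_i\le G_0(S_i)\}.$$
On $[0,1]$, the density of $x(S)$ is $f_x(t)=t^{k-1}/(k-1)!\le1$. The function $g_0$ vanishes near the faces $\{s_l=0\}$, so $\|g_0\|_v=\int|\partial_1\cdots\partial_kg_0|\le1$.

Moreover, $P_0|g_0|=O(n^{-\rho})$ and $P_0g_0^2=O(n^{-\rho(2k-1)/k})$. The last exponent exceeds $2/3$. For the fit $g$ to $A$, Lemma A.2 gives
$$\|g\|_n+\|G-G_0\|_n=\tilde O_p(n^{-1/3}).\tag{S8}$$

### S5.2 The fit has little variation in the strip

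Fix $M\in\mathcal M$ and put $\Delta=g-g'$.

*The two fits are close.* Adding their first-order optimality inequalities gives
$$c\|\Delta\|_n^2\le P_n(G-G')\Delta\le P_n(A-A')\Delta.$$
Given the covariates, $\xi'=A-A'-(G_0-1/2)$ is centered, with variance at most $|G_0-1/2|$. Bernstein's inequality gives $\sup_u|P_n\xi'\phi_u|=\tilde O_p(n^{-(1+\rho)/2})$. Therefore
$$c\|\Delta\|_n^2\le\|g_0\|_n\|\Delta\|_n+\tilde O_p(n^{-(1+\rho)/2}).$$
Since $\rho>1/3$ and $\rho(2k-1)/k>2/3$, there is $\nu\in(0,1/6)$ such that
$$\|\Delta\|_n=O_p(n^{-1/3-\nu}).\tag{S9}$$

*The multiplier is not too small.* Sort the sample by its first coordinate and form blocks of size $t=\lfloor n^{2/3}(\log n)^{-C}\rfloor$. Each block indicator is a difference of at most two dictionary elements. Given the covariates, the absolute sum of $\xi$ over a block has mean at least $c\sqrt t$ and variance at most $t$. So whp
$$cn/\sqrt t\le\sum_{\text{blocks}}\Big|\sum_{\text{block}}\xi_i\Big|\le2\Lambda n/t+n\|G-G_0\|_n.$$
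For large $C$, (S8) makes the last term negligible. Hence whp
$$\lambda\ge c\sqrt t/n\ge n^{-2/3}(\log n)^{-C}.\tag{S10}$$

*Localization.* For $f=\int\phi_u\,d\mu$, define $\Phi f=\int\chi_\tau(u)\phi_u\,d\mu(u)$. For $u\le s$, the fundamental theorem of calculus in each coordinate gives
$$\chi_\tau(u)=\sum_F(-1)^{|F|}\int_{[u_F,s_F]}\partial_F\chi_\tau(v_F,s_{-F})\,dv_F.$$
By Fubini's theorem,
$$\Phi f(s)=\sum_F(-1)^{|F|}\int_{[0,s_F]}(f\,\partial_F\chi_\tau)(v_F,s_{-F})\,dv_F.$$
Thus $\|\Phi f\|_2\le CH^k\|f\|_2$. Also $\|\Phi f\|_v\le2^k\|f\|_v$. Applying Lemma A.3 twice, (S9) yields $\|\Phi\Delta\|_n=\tilde O_p(n^{-1/3-\nu})$.

Both fits use the same dictionary, so (2) gives
$$\lambda\sum_u\chi_\tau(u)\big(|\beta_u|-|\beta'_u|\big)\le P_n(A-G)\Phi\Delta\le|P_n\xi\Phi\Delta|+\|G-G_0\|_n\|\Phi\Delta\|_n.$$
By (S8) and Lemma A.1 with $t=n^{2/3-\nu}$, the right side is $\tilde O_p(n^{-2/3-\nu/2})$. Together with (S7) and (S10), this proves
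$$\sum_u\chi_\tau(u)|\beta_u|=o_p(1).\tag{S11}$$

### S5.3 A contrast of rules detects the missed signal

Let $\mathcal E\subset\{0,\dots,j_*\}$ have $k+2$ elements. Let $(b_j)_{j\in\mathcal E}$ be its divided-difference weights, so that
$$\sum_jb_jj^l=0\quad(0\le l\le k),\qquad \sum_jb_jj^{k+1}=1.$$
Put $T=\sum_{j\in\mathcal E}b_jd_{t_j}$. This function is bounded. It is supported on $\{\tau<x\le\tau+j_*\epsilon\}$, where $Y=1$.

Integrating in each coordinate gives
$$P_0T\phi_u=\frac1{k!}\sum_F(-1)^{k-|F|}\sum_{j\in\mathcal E}b_j\{x_F(u)-\tau-j\epsilon\}_+^k.$$
The inner sum vanishes unless $\tau<x_F(u)<\tau+j_*\epsilon$, and then it is $O(\epsilon^k)$. Hence $|P_0T\phi_u|\le C\epsilon^k\chi_\tau(u)$. By (S11), (7) and $\rho<1/2$,
$$P_nTg=o_p(\epsilon^k).$$

On the other hand, $E(4A-2\mid S)=g_0+O(|g_0|^3)$. Therefore
$$\begin{aligned}P_nT(4A-2)&=\epsilon^k\int_0^{j_*}c_\zeta t^k\sum_jb_j1\{t>j\}f_x(\tau+\epsilon t)\,dt+o_p(\epsilon^k)\\&=-\frac{c_\zeta f_x(\tau)}{k+1}\epsilon^k+o_p(\epsilon^k).\end{aligned}$$

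Let $\omega^{(j)}$ be the weight for the rule $d_{t_j}$. We have $A/G-(1-A)/(1-G)=4A-2-g+O(g^2)$ and $\sum_jb_j=0$. Using (S8),
$$\sum_{j\in\mathcal E}b_jP_n\omega^{(j)}(Y-\tfrac12)=\tfrac12P_nT(4A-2-g)+\tilde O_p(n^{-2/3}).$$
Since $\tau\ge1/4$, whp the right side is at most $-c\epsilon^k$. By (4),
$$|P_n\omega^{(j)}(Y-\tfrac12)|\le(1+e^M)|\psi_n(t_j)-\tfrac12|+\eta_n.$$
So whp $\max_{j\in\mathcal E}|\psi_n(t_j)-1/2|\ge cn^{-\rho}$. This holds simultaneously for the finitely many pairs $(M,\mathcal E)$.

Finally, assign any bound in $\mathcal M$ to each of the $j_*+1=(k+1)|\mathcal M|+1$ rules. Some $k+2$ rules receive the same bound. They also have the same fitted probabilities, because the likelihood is strictly concave in the fitted values. Taking $\mathcal E$ to be their indices completes the proof. ∎
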